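\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\ts}{\tilde{s}}

\title{\bf\Large Zero-Error Arm Selection via Group Testing:\\ The Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many black-box reward evaluations a fixed test matrix needs in order to identify the best $K$ out of $m$ arms in a combinatorial bandit. The reward is monotone, takes values in $[0,M]$, and is separable with margin $C$. For such rewards, the random tests used by Mukherjee et al.\ (2024) succeed with high probability after $O(\log m)$ evaluations. We show that this exponential saving cannot be kept under a zero-error criterion, and we determine what replaces it. Let $L=\lfloor M/C\rfloor$. For all fixed $L>K$, the optimal number of tests is
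\[
m^{1-1/\kappa+o(1)}\ ,\qquad\text{where}\qquad \kappa=\max\{2,\ L-2K+2\}\ .
\]
The lower bound rests on an extremal inequality for nearly nested sets. The matching tests are built from quadratic inequalities on a high-dimensional grid, in the spirit of Behrend's construction, and the $o(1)$ term cannot in general be removed. The same quantity is exactly the smallest bounded per-round budget with which a non-adaptive, memoryless oracle, even a randomized one, can guarantee sublinear regret for Thompson sampling.
\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly plays a \emph{super-arm}, here a set of at most $K$ out of $m$ base arms. Combinatorial Thompson sampling (CTS) draws an estimate of the arm means in each round and asks an oracle for the super-arm that is best under this estimate~\cite{wang}. If the reward function is a black box, the cost of the oracle is the number of reward evaluations that it makes.

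\paragraph{Oracle complexity.} Mukherjee, Ubaru, Murugesan, Shanmugam and Tajer~\cite{source} proposed implementing this oracle by group testing (GT). They consider monotone, bounded rewards that are \emph{separable}: exchanging a sub-optimal arm for an optimal one improves every set. They give two non-adaptive oracles. The first, ${\rm Oracle}_+$, evaluates all $m$ singletons and never errs. The second adapts a scheme of Zhou et al.~\cite{zhou} and evaluates random pools of arms. If the rewards lie in $[0,M]$ and every such exchange gains at least $C$, then $O((M/C)^2\log(m/\delta))$ random pools find the optimal super-arm with probability $1-\delta$.

\paragraph{Small error versus zero error.} The regret analysis in~\cite{source} sets $\delta=1/t^2$ in round $t$. Hence the number of tests, while logarithmic in $m$, is unbounded in time. Classical GT suggests a remedy. There, one fixed matrix with $O(K^2\log m)$ rows recovers \emph{every} set of $K$ defective items~\cite{duhwang}, so removing the error costs little. A matrix of this kind for separable rewards would be as reliable as ${\rm Oracle}_+$ and nearly as cheap as random pooling. To our knowledge, the only available bounds on its size were the counting bound $\Omega(\log m)$ and the $m$ singletons.

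\paragraph{Contributions.} Let $L=\lfloor M/C\rfloor$, and let $\ell^\star$ be the smallest number of rows of a zero-error test matrix. Separable rewards exist only if $L\ge K$. We find the exponent of $\ell^\star$ for every fixed $K$ and $L$ (Theorem~\ref{thm:main}):
\begin{equation}\label{eq:summary}
\ell^\star=\begin{cases}
\Theta(\log m), & L=K,\\
m^{1/2+o(1)}, & K<L\le 2K,\\
m^{1-1/(L-2K+2)+o(1)}, & L\ge 2K.
\end{cases}
\end{equation}
For $K=1$ and $L=1,2,3,4,\dots$, the exponents are $0,\frac12,\frac23,\frac34,\dots$. Thus a logarithmic number of tests is possible only at the smallest value of $L$, and yet ${\rm Oracle}_+$ can be improved by a power of $m$ at every fixed value. The $o(1)$ term is not an artifact: $\ell^\star/\sqrt m\to\infty$ when $K+3\le L\le 2K$ (Theorem~\ref{thm:removal}). Finally, $\ell^\star$ is a sharp threshold for regret. A non-adaptive, memoryless oracle with fewer than $\ell^\star$ tests per round incurs linear regret on some instance, whereas $\ell^\star$ tests permit logarithmic regret (Theorem~\ref{thm:regret}).

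\paragraph{Related works.} The closest studies are~\cite{source,zhou}, which supply the model and the randomized upper bound. A different way of economizing on an oracle is to call it rarely. Kim, Vojnovi\'c and Oh~\cite{kim} use a number of optimization calls that is doubly logarithmic in the horizon, and Nguyen and Dam~\cite{nguyen} use finitely many independence queries in expectation for matroid semi-bandits. These results concern other query models and do not bound $\ell^\star$. Large gaps between randomized and deterministic non-adaptive queries are known for finding a non-zero coordinate of a vector from linear measurements~\cite{ack,cs}. There, the deterministic cost is nearly linear. Here, the scores are non-linear, the hidden set has constant size, and the cost runs through infinitely many exponents.

Our tests borrow Behrend's idea that a quadratic statistic of a point in a high-dimensional grid takes few values, so that fixing it is almost free~\cite{behrend}. This idea also underlies the graphs of Ruzsa and Szemer\'edi~\cite{rs} and of Alon, Moitra and Sudakov~\cite{ams}. Ruzsa--Szemer\'edi graphs were first linked to queries of monotone functions, as far as we know, in the testing lower bounds of Fischer et al.~\cite{fischer}. We also use color-coding~\cite{ayz}, the standard longest-path criterion for difference constraints, and the triangle removal lemma~\cite{rs}.

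\section{Combinatorial Bandits with Separable Rewards}

\paragraph{Setting.} There are $m\ge 2K$ independent Bernoulli arms with unknown means $\bmu$. In round $t$, the learner plays $S(t)\subseteq[m]$ with $|S(t)|\le K$, observes a sample from each played arm, and earns the expected reward $r(S(t);\bmu)$. The regret is
\[
\mathfrak R(T):=\sum_{t=1}^T\mathbb E\Big[\max_{|S|\le K}r(S;\bmu)-r(S(t);\bmu)\Big]\ .
\]
CTS draws $\theta_i(t)\sim{\sf Beta}(j+1,n-j+1)$ if arm $i$ has had $j$ successes in $n$ pulls, and passes $\btheta(t)$ to the oracle. A \emph{test} is a set $A\subseteq[m]$, of any size, and its \emph{score} is $r(A;\btheta(t))$.

\paragraph{Assumptions.} We use the smoothness, monotonicity and boundedness conditions of~\cite{source}, together with the margin form of separability from~\cite{source,zhou}. The constants $B,M,C>0$ are known.

\begin{assumption}[Regularity]\label{as:reg}
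For every $\btheta\in[0,1]^m$, the function $r(\cdot\,;\btheta)$ is non-decreasing under inclusion and has values in $[0,M]$. Moreover, $|r(S;\btheta)-r(S;\btheta')|\le B\sum_{i\in S}|\theta_i-\theta'_i|$ for all $S,\btheta,\btheta'$.
\end{assumption}

\begin{assumption}[$C$-separability]\label{as:sep}
There is a set $O$ of $K$ arms such that $f=r(\cdot\,;\bmu)$ satisfies
\begin{equation}\label{eq:sep}
f(S\cup\{s\})-f(S\cup\{u\})\ge C\qquad\text{for all } s\in O,\ u\notin O,\ S\subseteq[m]\setminus\{s,u\}\ .
\end{equation}
\end{assumption}

Let $\cR(O)$ be the class of monotone functions $f:2^{[m]}\to[0,M]$ that satisfy~\eqref{eq:sep}. A \emph{design} is a family $\cF$ of tests, i.e., the set of rows of a test matrix. It is \emph{exact} if no two functions $f\in\cR(O)$ and $f'\in\cR(O')$ with $O\ne O'$ agree on all tests in $\cF$. We write $\ell^\star$ for the minimum size of an exact design, and we set
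\[
L:=\lfloor M/C\rfloor\ge K\ ,\qquad \kappa:=\max\{2,\ L-2K+2\}\ .
\]

\section{Algorithm: Ladder Tests + Consistency Decoding}\label{sec:algo}

The oracle has two components: a decoder, which works for every exact design, and a small exact design. We describe them in this order.

\subsection{Consistency Decoder}

For a $K$-set $O$, let $w_O(S):=|S\cap O|$, and define
\begin{equation}\label{eq:order}
S\preceq_O S'\quad\Longleftrightarrow\quad S\cap O\subseteq S'\ \text{ and }\ |S\setminus S'|\le w_O(S')-w_O(S)\ .
\end{equation}
In words, passing from $S$ to $S'$ loses no optimal arm, and each lost arm is paid for by a newly gained optimal arm.

\begin{lemma}\label{lem:order}
The relation $\preceq_O$ is transitive. A function $f$ belongs to $\cR(O)$ if and only if $f/C-w_O$ is non-decreasing with respect to $\preceq_O$ and has values in $[0,M/C-K]$.
\end{lemma}

Every super-arm $S$ satisfies $S\preceq_O O$. Hence $O$ is the unique optimal super-arm, and all others have a gap of at least $C$.

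Given a design $\cF$ and distinct $K$-sets $O,O'$, form a directed multigraph $G(O,O')$ on $\cF\cup\{\emptyset,[m]\}$. For each $P\in\{O,O'\}$ and each pair $S\preceq_P S'$, it has an arc $S\to S'$ with \emph{label} $P$ and \emph{weight} $w_P(S')-w_P(S)$.

\begin{lemma}\label{lem:walk}
A design is exact if and only if, for all $O\ne O'$, the graph $G(O,O')$ contains a walk from $\emptyset$ to $[m]$ of weight at least $L+1$. If the design is exact, Algorithm~\ref{alg:oracle} returns $O$ for every $f\in\cR(O)$.
\end{lemma}

Consequently, $\ell^\star$ depends on $M$ and $C$ only through $L$, and it is non-decreasing in $L$. Also, real-valued scores are no more useful than scores quantized to $L+1$ levels. The decoder runs in polynomial time for fixed $K$ and makes no further evaluations.

\begin{algorithm}[t]
\KwIn{exact design $\cF$, margin $C$, black box $f=r(\cdot\,;\btheta)$}
Compute the quantized score $y(A)=\lfloor f(A)/C\rfloor$ of each $A\in\cF$\;
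\For{each $K$-set $P\subseteq[m]$}{
\If{on $\cF$, the function $y-w_P$ is $\preceq_P$-non-decreasing with values in $[0,L-K]$}{\Return $P$\;}}
\Return an arbitrary super-arm\;
\caption{Zero-error oracle}\label{alg:oracle}
\end{algorithm}

\subsection{Ladder-based Tests}

To distinguish $O$ from $O'$, we pick $s\in O\setminus O'$ and $v\in O'\setminus O$. We then seek a long sequence of tests in which $s$ and $v$ repeatedly leave and return, while no other arm ever leaves. The sequences for different pairs must reuse the same few tests.

One departure is easy to arrange. Place the arms on a square grid, and take the row of $s$ followed by the complement of its column. Only $s$ leaves, and $2\sqrt m$ sets serve all arms. The next lemma shows that many such steps, on grids of gradually changing shape, can be nested at almost no extra cost.

\begin{lemma}[Ladders]\label{lem:ladder}
Fix integers $1\le a_1\le\dots\le a_n\le k$. There are sets $X_i(s),Y_i(s)\subseteq[m]$, for $i\in[n]$ and $s\in[m]$, and a number $E=\exp(O_{n,k}(\sqrt{\log m}))$, such that:
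\begin{enumerate}
\item[(a)] $s\in X_i(s)$ and $s\notin Y_i(s)$;
\item[(b)] $X_1(s)\setminus\{s\}\subseteq Y_1(s)\subseteq X_2(s)\setminus\{s\}\subseteq Y_2(s)\subseteq\dots\subseteq Y_n(s)$;
\item[(c)] as $s$ varies, $X_i(s)$ takes at most $Em^{1-a_i/k}$ values, and $Y_i(s)$ takes at most $Em^{a_i/k}$ values.
\end{enumerate}
\end{lemma}

\paragraph{The design.} Apply Lemma~\ref{lem:ladder} with $k=\kappa$, $n=K+\kappa-1$ and $a_i=\max\{1,i-K+1\}$. Fix a family of colorings $\chi:[m]\to\{0,\dots,K\}$ such that any $K+1$ distinct arms, in any order, receive the colors $0,\dots,K$ under some member of the family. By a union bound over uniformly random colorings, $\lceil(K+1)^{K+2}\ln m\rceil$ colorings suffice. For each coloring, let $U=\chi^{-1}(0)$, $V=\chi^{-1}(K)$ and $W_i=\chi^{-1}(\{1,\dots,i\})$, with $W_0=\emptyset$. For all $s\in U$ and $v\in V$, the design contains the tests
\begin{align}
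D_{2i-1}&=(X_i(s)\cap U)\cup W_{i-1}\ , && 1\le i\le K\ ,\label{eq:D1}\\
D_{2i}&=(Y_i(s)\cap U)\cup W_i\ , && 1\le i\le K-1\ ,\label{eq:D2}
\end{align}
and, for $2\le j\le\kappa$ and $i=K+j-1$, the tests
\begin{equation}\label{eq:D3}
D_{2K-2+j}=W_{K-1}\cup\begin{cases}
(Y_{i-1}(s)\cap U)\cup(X_i(v)\cap V), & j\text{ even},\\
(X_i(s)\cap U)\cup(Y_{i-1}(v)\cap V), & j\text{ odd}.
\end{cases}
\end{equation}
A set that arises several times is tested once.

\section{Main Results: Efficiency and Regret}

We first determine the number of tests, and then relate it to regret.

\paragraph{Efficiency.} The lower bound is based on a statement about set systems. A \emph{$(k,d)$-chain} in $\cF$ for an ordered pair $(s,\ts)$ of distinct arms is a sequence $A_1,\dots,A_k\in\cF$, with repetitions allowed, such that
\[
A_i\cap\{s,\ts\}=\begin{cases}\{s\},& i\text{ odd},\\ \{\ts\},& i\text{ even},\end{cases}
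\qquad\text{and}\qquad |A_i\setminus A_j|\le d\ \text{ for all } i<j\ .
\]

\begin{lemma}[Alternating chains]\label{lem:chains}
Let $k\ge2$ and $d\ge1$. If at least $m^2/8$ ordered pairs have a $(k,d)$-chain in $\cF$, then $|\cF|\ge m^{1-1/k}/(10k^{3/2}d)$.
\end{lemma}

Three consecutive sets of a chain determine the pair up to $d^2$ choices, so direct counting stops at the exponent $2/3$. The proof goes further by splicing the chains of different pairs.

\begin{theorem}[Number of tests]\label{thm:main}
If $L=K$, then $\log_2m\le\ell^\star\le\lceil2K\log_2m\rceil$. If $L>K$, then
\begin{equation}\label{eq:main}
\frac{m^{1-1/\kappa}}{10\,\kappa^{3/2}L}\ \le\ \ell^\star\ \le\ m^{1-1/\kappa}\exp\big(O_{K,L}(\sqrt{\log m})\big)\ .
\end{equation}
\end{theorem}

\begin{proof}[Proof overview]
The full proof is in Appendix~\ref{app:main}. For suitable $\chi$, $s$ and $v$, the tests~\eqref{eq:D1}--\eqref{eq:D3} form a walk of weight at least $2K-1+\kappa\ge L+1$, which gives the upper bound. For the lower bound, take $O$ and $O'$ that differ only in the arms $s$ and $\ts$. In the walk provided by Lemma~\ref{lem:walk}, each of the $K-1$ common arms accounts for at most two units of weight: one when it enters, and one for a departure that it pays for. The first entries of $s$ and $\ts$ account for two more. Each remaining unit requires $s$ and $\ts$ to trade places. This yields a $(\kappa,L)$-chain, and Lemma~\ref{lem:chains} applies.
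\end{proof}

The lower bound in~\eqref{eq:main} does not require $K$ or $L$ to be fixed. Suppose that $L\ge2K+\log_2m$. Using monotonicity in $L$ to take $\kappa=\lceil\log_2m\rceil+1$, we obtain
\[
\ell^\star=\Omega\bigg(\frac{m}{(K+\log m)\log^{3/2}m}\bigg)\ .
\]
Hence, for fixed $K$, ${\rm Oracle}_+$ is optimal up to logarithmic factors as soon as the range of the reward exceeds its margin by this logarithmic factor. For fixed $L$, the next result shows that some unbounded factor in the upper bound of~\eqref{eq:main} can be necessary.

\begin{theorem}[The $o(1)$ term]\label{thm:removal}
Fix $K$ and $L$ with $K+3\le L\le2K$, so that $\kappa=2$. Then $\ell^\star/\sqrt m\to\infty$ as $m\to\infty$.
\end{theorem}

\paragraph{Regret analysis.} A \emph{one-stage oracle with budget $\ell$} operates as follows. In round $t$, it draws a design with at most $\ell$ tests, together with a decoder that maps score vectors to super-arms. The draw may depend on $t$, but it is independent of the past and of $\btheta(t)$. The learner plays the output of the decoder on the scores at $\btheta(t)$. This class contains ${\rm Oracle}_+$. It also contains the GT oracle of~\cite{source}, with any quantizer, once its number of tests is capped at $\ell$.

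\begin{theorem}[Regret threshold]\label{thm:regret}
Consider CTS with a one-stage oracle, under Assumptions~\ref{as:reg} and~\ref{as:sep}.
\begin{enumerate}
\item[(i)] For every oracle with budget $1\le\ell<\ell^\star$ and every $T$, some instance has
\begin{equation}\label{eq:regret}
\mathfrak R(T)\ \ge\ C\,T\,(2Lm)^{-3K\ell^2}\ .
\end{equation}
Moreover, a single instance satisfies~\eqref{eq:regret} for infinitely many $T$.
\item[(ii)] There is an oracle with budget $\ell^\star$ for which $\mathfrak R(T)=O(\log T)$ on every instance, with a constant that depends only on $m,B,M,C$.
\end{enumerate}
\end{theorem}

The rewards in part (i) do not depend on $\btheta$. They are therefore $C$-separable at every posterior sample, and the regret is caused by arm selection alone. By~\eqref{eq:regret}, guaranteeing even $\mathfrak R(T)\le C\sqrt T$ at horizon $T$ requires a budget of
\[
\ell\ \ge\ \min\Bigg\{\ell^\star,\ \sqrt{\frac{\ln T}{6K\ln(2Lm)}}\Bigg\}\ .
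\]
So, when $L>K$, no choice of test matrix, quantizer or decoder makes the $O(\log m)$ count of~\cite{source} uniform in time. Part (ii) serves only to locate the threshold. It uses forced exploration, and its constant is much larger than that of CTS with ${\rm Oracle}_+$.

\subsection*{Conclusions}

For monotone separable rewards, zero-error arm selection behaves very differently from classical GT. Its cost is the power of $m$ given in~\eqref{eq:summary}, and this cost is also the smallest bounded budget with which a one-stage oracle avoids linear regret. The lower bounds do not apply to adaptive oracles or to learners that reuse scores from earlier rounds. The construction is asymptotic, and we do not claim a saving at practical values of $m$. The size of the subpolynomial factor in~\eqref{eq:main} remains open.

\appendix

\section{Proof of Lemma~\ref{lem:order}}

In Appendices A--F, we rescale the rewards so that $C=1$.

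If $S\preceq_OS'\preceq_OS''$, then $S\cap O\subseteq S''$ and
\[
|S\setminus S''|\le|S\setminus S'|+|S'\setminus S''|\le w_O(S'')-w_O(S)\ .
\]
This proves transitivity. Note also that $S\subseteq S'$ implies $S\preceq_OS'$, and that $S\cup\{u\}\preceq_OS\cup\{s\}$ in the notation of~\eqref{eq:sep}. These two facts give the ``if'' direction.

Conversely, let $f\in\cR(O)$. We first show that adding an arm $s\in O\setminus S$ to $S$ raises $f$ by at least $1$. Pick any $u\notin O$. If $u\notin S$, then $f(S\cup\{s\})\ge f(S\cup\{u\})+1\ge f(S)+1$. If $u\in S$, then $f(S\cup\{s\})\ge f((S\setminus\{u\})\cup\{s\})\ge f(S)+1$.

Now let $S\preceq_OS'$. Exchange the arms of $S\setminus S'$, which are all sub-optimal, for distinct arms of $(S'\setminus S)\cap O$, and then add the rest of $S'$. Each optimal arm gained raises $f$ by at least $1$, and no step lowers $f$. Thus $f-w_O$ is non-decreasing. Since $\emptyset\preceq_OS\preceq_O[m]$, its values lie between $f(\emptyset)\ge0$ and $f([m])-K\le M-K$. \qed

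\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

Call $y:\cF\to\mathbb Z$ \emph{consistent with $P$} if it passes the check in Algorithm~\ref{alg:oracle}. In that case, the function
\begin{equation}\label{eq:ext}
f_P(S):=w_P(S)+\max\Big(\{0\}\cup\{y(A)-w_P(A):A\in\cF,\ A\preceq_PS\}\Big)
\end{equation}
equals $y$ on $\cF$, and it belongs to $\cR(P)$ by Lemma~\ref{lem:order}. So, if $\cF$ is exact, no $y$ is consistent with two different sets. For $f\in\cR(O)$, Lemma~\ref{lem:order} shows that $\lfloor f\rfloor$ is consistent with $O$. This proves the claim about the algorithm.

Suppose that every walk from $\emptyset$ to $[m]$ in $G(O,O')$ has weight at most $L$. Let $y(A)$ be the largest weight of a walk from $\emptyset$ to $A$. For $P\in\{O,O'\}$, the arcs $\emptyset\to A$ and $A\to[m]$ with label $P$ show that $y(A)$ is finite and that $0\le y(A)-w_P(A)\le L-K$. The other arcs with label $P$ show that $y-w_P$ is non-decreasing. Hence $y$ is consistent with both $O$ and $O'$, and $\cF$ is not exact.

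Conversely, suppose that $f\in\cR(O)$ and $f'\in\cR(O')$ agree on $\cF$. Reset both functions to $0$ at $\emptyset$ and to $M$ at $[m]$. They remain in their classes, because neither set occurs in~\eqref{eq:sep}. They now agree on all vertices of $G(O,O')$. By Lemma~\ref{lem:order}, their common value increases along each arc by at least the weight of that arc. Thus every walk has weight at most $M$, and hence at most $L$. \qed

\section{Proof of Lemma~\ref{lem:ladder}}

Let $\nu=\lceil\sqrt{\ln m}\,\rceil$, $q=\lceil m^{1/(2k\nu)}\rceil$, $\Gamma=\{0,\dots,q-1\}^\nu$ and $g=|\Gamma|$. Then $m\le g^{2k}\le2^{2k\nu}m$. Identify the arms with distinct elements of $(\Gamma\times\Gamma)^k$, so that an arm $s$ consists of $k$ \emph{blocks} $s_1,\dots,s_k\in\Gamma\times\Gamma$.

\paragraph{One block.} For $z=(x,y)$ and $z'=(x',y')$ in $\Gamma\times\Gamma$, and for $j\in[2n]$, define
\[
\psi_j(z,z'):=j\|y'-y\|^2-\frac1j\|x'-x\|^2+2\langle x,y'\rangle-2\langle y,x'\rangle\ .
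\]
We have $\psi_j(z,z)=0$. For $z'\ne z$, the value $\psi_j(z,z')$ is strictly increasing in $j$. Expanding the squares gives
\[
\psi_j(z,z')=j\|y'\|^2-\frac1j\|x'\|^2+2\Big\langle x-jy,\ y'+\frac{x'}{j}\Big\rangle+\frac{j^2\|y\|^2-\|x\|^2}{j}\ .
\]
Thus the function $\psi_j(z,\cdot)$ is determined by the vector $x-jy$ and the integer $j^2\|y\|^2-\|x\|^2$. For fixed $j$, the $g^2$ choices of $z$ therefore produce at most $E_0\,g$ different functions, where
\begin{equation}\label{eq:E0}
E_0:=(2n+1)^\nu(4n^2+1)\nu q^2=\exp\big(O_{n,k}(\sqrt{\log m})\big)\ .
\end{equation}

\paragraph{The sets.} Fix $i$, and put $c_i=2a_i$ and $\beta_i=\min\{c_i,2k-c_i\}$. Call the blocks $1,\dots,\beta_i$ \emph{active} at $i$, and the others \emph{inactive}. To decide whether an arm $u$ belongs to $X_i(s)$ or to $Y_i(s)$, take $j=2i-1$ or $j=2i$, respectively, and form the list
\[
\psi_j(s_1,u_1),\ \dots,\ \psi_j(s_{\beta_i},u_{\beta_i})\ .
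\]
If some entry is non-zero, include $u$ exactly when the first non-zero entry is positive. Otherwise, use the following rule.
\begin{center}
\begin{tabular}{c|c|c}
 & $u\in X_i(s)$ & $u\in Y_i(s)$\\ \hline
$c_i\le k$ & iff $u_b=s_b$ for all inactive $b$ & never\\
$c_i>k$ & always & iff $u_b\ne s_b$ for some inactive $b$
\end{tabular}
\end{center}
For $u=s$, all entries vanish, and the rule gives (a).

\paragraph{Nesting.} Let $u\ne s$, and let $b$ be the first block in which they differ. The entries before position $b$ always vanish. Since $c_i$ is non-decreasing, the indices $i$ pass in order through the following three phases, some of which may be empty.
\begin{enumerate}
\item If $c_i<b$, then $b$ is inactive, all entries vanish, and $c_i\le k$. So $u$ belongs to neither set.
\item If $b\le c_i\le2k-b$, then $b$ is active. The arm $u$ is excluded when $\psi_j(s_b,u_b)<0$ and included when $\psi_j(s_b,u_b)>0$. This value is strictly increasing in $j$, so it vanishes for at most one $j$.
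\item If $c_i>2k-b$, then $b$ is inactive, all entries vanish, and $c_i>k$. So $u$ belongs to both sets.
\end{enumerate}
Whatever happens at the single possible zero in the second phase, $u$ never leaves the sequence $X_1(s),Y_1(s),\dots,Y_n(s)$ after entering it. This proves (b).

\paragraph{Counting.} Each active block contributes at most $E_0\,g$ possibilities to the description of a set. Each inactive block contributes $g^2$ possibilities if the rule refers to it, and is irrelevant otherwise. If $c_i\le k$, there are at most $(E_0g)^{c_i}g^{2(k-c_i)}$ sets $X_i(s)$ and at most $(E_0g)^{c_i}$ sets $Y_i(s)$. If $c_i>k$, the bounds are $(E_0g)^{2k-c_i}$ and $(E_0g)^{2k-c_i}g^{2(c_i-k)}$. In both cases, they are at most $E_0^kg^{2k-2a_i}$ and $E_0^kg^{2a_i}$. By~\eqref{eq:E0}, this proves (c) with $E=2^{2k\nu}E_0^k$. \qed

\section{Proof of Lemma~\ref{lem:chains}}

Let $\ell=|\cF|$ and $h=kd$. Let $\cP$ be the set of ordered pairs that have a chain, and fix one chain $A_1(p),\dots,A_k(p)$ for each $p\in\cP$. Let $z_i(p)$ be the arm of $p$ that lies in $A_i(p)$. In intersections, we treat $p$ as a two-element set.

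Put $n=\lfloor(k-1)/2\rfloor$. For $1\le i\le n+1$, let $i^*=2n+2-i$, which has the same parity as $i$, and let $d_i=(n+2-i)d\le h$. Define
\begin{align*}
\cN_i^0(p)&:=\{Z\in\cF:\ Z\cap p=\emptyset,\ \ |A_i(p)\setminus Z|\le d_i\}\ ,\\
\cN_i^1(p)&:=\{Z\in\cF:\ Z\cap p=\{z_i(p)\},\ \ |A_i(p)\setminus Z|\le d_i,\ \ |Z\setminus A_{i^*}(p)|\le d_i\}\ ,\\
\cN_i^2(p)&:=\{Z\in\cF:\ Z\cap p=p,\ \ |Z\setminus A_{i^*}(p)|\le d_i\}\ .
\end{align*}
Let $N_i(p)$ be the total size of these three families. Since $A_i(p)\in\cN_i^1(p)$, we always have $N_i(p)\ge1$. We will show that, for many pairs, the upper bound on $N_i(p)$ shrinks by a factor of about $(\ell/m)^2$ whenever $i$ increases by one.

\paragraph{Claim.} \emph{Let $2\le i\le n+1$, and let $\cQ\subseteq\cP$ be non-empty, with $N_{i-1}(p)\le u$ for all $p\in\cQ$. After deleting at most $2h^2\ell^2$ pairs from $\cQ$, we have $\sum_{p\in\cQ}N_i(p)\le6h^2\ell^2u$.}

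\medskip
Note that $u\ge1$. We bound the contribution of each of the three families by $2h^2\ell^2u$.

\paragraph{Bounding $\cN^0$.} Assign to each $(p,Z)$ with $p\in\cQ$ and $Z\in\cN_i^0(p)$ the key $(A_{i-1}(p),Z,z_{i-1}(p))$. The arm $z_{i-1}(p)$ lies in $A_{i-1}(p)\setminus Z$, a set of size at most $d+d_i=d_{i-1}\le h$. So at most $h\ell^2$ keys occur.

Fix a key $(A,Z,z)$, and let $\Phi$ be the set of pairs $p$ that produce it. The arms $z_i(p)$, for $p\in\Phi$, are distinct and lie outside $Z$. For each $p'\in\Phi$, the set $A_i(p')$ contains at most $h$ of these arms, because $|A_i(p')\setminus Z|\le h$. This has two consequences. First, since $z_i(p')\in A_i(p')$, any given set equals $A_i(p')$ for at most $h$ pairs $p'\in\Phi$. Second, by averaging, there is a $p\in\Phi$ such that $z_i(p)\in A_i(p')$ for at most $h$ pairs $p'\in\Phi$.

For every other $p'\in\Phi$, the set $A_i(p')$ contains neither $z_i(p)$ nor $z$, and $|A\setminus A_i(p')|\le d$. It therefore belongs to $\cN^0_{i-1}(p)$, which has at most $u$ members. Hence $|\Phi|\le h+hu\le2hu$. Summing over the keys gives the bound.

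\paragraph{Bounding $\cN^2$.} Complement all sets, reverse each sequence $A_1(p),\dots,A_{2n+1}(p)$, and exchange the two arms of each pair. This preserves the chain conditions and interchanges $\cN^0$ and $\cN^2$. So the preceding bound applies.

\paragraph{Bounding $\cN^1$.} Partition $\cQ$ into at most $\ell^2$ classes according to the value of $(A_{i-1}(p),A_{(i-1)^*}(p))$. Delete the classes with fewer than $2h^2$ pairs. Let $\Phi$ be a remaining class, with value $(A,A')$, and let $\cZ=\bigcup_{p\in\Phi}\cN^1_i(p)$. Every $Z\in\cZ$ satisfies
\begin{equation}\label{eq:between}
|A\setminus Z|\le d_{i-1}\qquad\text{and}\qquad|Z\setminus A'|\le d_{i-1}\ .
\end{equation}
Call $p\in\Phi$ \emph{exceptional for $Z$} if $Z\cap p=\{z_i(p)\}$. In that case, $z_{i-1}(p)\in A\setminus Z$ and $z_i(p)\in Z\setminus A'$. So at most $h^2$ pairs are exceptional for $Z$.

If $p\in\Phi$ is not exceptional for $Z$, then $Z\cap p$ is $\emptyset$, $\{z_{i-1}(p)\}$ or $p$. By~\eqref{eq:between}, $Z$ is then counted in $N_{i-1}(p)$. At least half of $\Phi$ is not exceptional for $Z$, so
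\[
\tfrac12|\cZ||\Phi|\le\sum_{p\in\Phi}N_{i-1}(p)\le u|\Phi|\ ,
\]
and $|\cZ|\le2u$. Finally, $Z\in\cN_i^1(p)$ requires $p$ to be exceptional for $Z$. Hence $\sum_{p\in\Phi}|\cN_i^1(p)|\le h^2|\cZ|\le2h^2u$. Summing over the classes completes the proof of the claim.

\paragraph{Initial bound.} If $k$ is odd, we use $N_1(p)\le u_1:=\ell$. If $k$ is even, then $1^*=k-1$, and we also use the last set $A_k(p)$. Let $p=(s,\ts)$. According to whether $Z$ belongs to $\cN_1^0(p)$, $\cN_1^1(p)$ or $\cN_1^2(p)$, we have
\[
s\in A_1(p)\setminus Z\ ,\qquad s\in Z\setminus A_k(p)\ ,\qquad\text{or}\qquad\ts\in Z\setminus A_{k-1}(p)\ .
\]
In each case, the displayed difference has at most $d_1+d\le h$ elements. So two tests determine one arm of $p$ up to $h$ choices, and $\sum_{p\in\cP}N_1(p)\le3\ell^2hm$. By Markov's inequality, at least half of the pairs satisfy $N_1(p)\le u_1:=6\ell^2hm/|\cP|$.

\paragraph{Iteration.} Let $\beta=h^2\ell^2/|\cP|$ and $\alpha=10\sqrt k\,h$. If $\beta>1/(4k)$, then $\ell^2>m^2/(32kh^2)$, so $\ell>m/\alpha$, and we are done.

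Otherwise, put $u_i=12k\beta u_{i-1}$, and start with the pairs for which $N_1(p)\le u_1$. For $i=2,\dots,n+1$, apply the claim, and then delete the pairs with $N_i(p)>u_i$. The claim deletes at most $2\beta|\cP|\le|\cP|/(2k)$ pairs. By Markov's inequality, the second deletion removes at most $|\cP|/(2k)$ more. Since $n/k<1/2$, some pair $p$ survives all the steps.

From $|\cP|\ge m^2/8$ we get $12k\beta\le(\alpha\ell/m)^2$. We also get $u_1\le\alpha\ell$ for odd $k$, and $u_1\le(\alpha\ell)^2/m$ for even $k$. In both cases,
\[
1\le N_{n+1}(p)\le u_1(12k\beta)^n\le\frac{(\alpha\ell)^k}{m^{k-1}}\ .
\]
Thus $\ell\ge m^{1-1/k}/\alpha$, as required. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The case $L=K$.} Suppose that two arms $s,\ts$ belong to exactly the same tests, and let $R$ consist of $K-1$ other arms. Then the rewards $w_{R\cup\{s\}}$ and $w_{R\cup\{\ts\}}$ have the same scores. Hence $\ell^\star\ge\log_2m$.

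For the upper bound, a test $A$ with $w_O(A)>w_{O'}(A)$ gives a walk $\emptyset\to A\to[m]$ of weight $w_O(A)+K-w_{O'}(A)\ge K+1$, and the opposite inequality is symmetric. A uniformly random test has $w_O(A)\ne w_{O'}(A)$ with probability at least $1/2$. There are fewer than $m^{2K}$ pairs $O\neq O'$, so some $\lceil2K\log_2m\rceil$ tests handle all of them.

\paragraph{Upper bound for $L>K$.} Consider the design of Section~\ref{sec:algo}, and fix a coloring and a test index. By Lemma~\ref{lem:ladder}(c), as $s$ and $v$ vary, a test in~\eqref{eq:D1} takes at most $Em^{1-1/\kappa}$ values. A test in~\eqref{eq:D2} takes at most $Em^{1/\kappa}\le Em^{1-1/\kappa}$ values. In~\eqref{eq:D3}, we have $a_i=j$ and $a_{i-1}=j-1$, so the number of values is at most
\[
Em^{1-j/\kappa}\cdot Em^{(j-1)/\kappa}=E^2m^{1-1/\kappa}\ .
\]
There are $J:=2K-2+\kappa\ge L$ indices and $O_K(\log m)$ colorings, so the design has the size stated in~\eqref{eq:main}.

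To prove exactness, let $O\ne O'$. Choose $s\in O\setminus O'$, and write $O'=\{v_1,\dots,v_K\}$ with $v:=v_K\notin O$. Take a coloring with $\chi(s)=0$ and $\chi(v_i)=i$ for all $i$. By Lemma~\ref{lem:ladder}(a) and (b), the corresponding tests $D_1,\dots,D_J$ have the following properties for $j<J$.
\begin{itemize}
\item If $j$ is odd, then $D_j\setminus D_{j+1}=\{s\}$, and $D_{j+1}\setminus D_j$ contains an arm of $O'$. This arm is $v_i$ if $j=2i-1$ with $i<K$, and it is $v$ otherwise. As $s\notin O'$, there is an arc $D_j\to D_{j+1}$ with label $O'$ and positive weight.
\item If $j$ is even, then $D_j\setminus D_{j+1}\subseteq\{v\}$ and $s\in D_{j+1}\setminus D_j$. As $v\notin O$, there is an arc $D_j\to D_{j+1}$ with label $O$ and positive weight.
\end{itemize}
Moreover, $D_1$ contains $s$, and $D_J$ misses $s$ or $v$. So there are arcs $\emptyset\to D_1$ and $D_J\to[m]$ of positive weight. The resulting walk has weight at least $J+1\ge L+1$, and Lemma~\ref{lem:walk} shows that the design is exact.

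\paragraph{Lower bound for $L>K$.} Let $\cF$ be exact, with $\ell$ tests. Fix a set $R$ of $K-1$ arms, and let $s,\ts\notin R$ be distinct. In $G(R\cup\{s\},R\cup\{\ts\})$, take a walk $\emptyset=S_0\to S_1\to\dots\to S_n=[m]$ of weight at least $L+1$ with as few arcs as possible. A single arc has weight at most $K$, so $n\ge2$. The only arcs into $\emptyset$ or out of $[m]$ are loops of weight zero, so $S_1,\dots,S_{n-1}\in\cF$.

The first $n-1$ arcs have total weight at most $L$. Otherwise, we could redirect the arc $S_{n-2}\to S_{n-1}$ to $[m]$, keeping its label. This does not lower its weight, and it gives a shorter walk. By~\eqref{eq:order}, the number of arms lost along an arc is at most its weight. Therefore,
\begin{equation}\label{eq:near}
|S_i\setminus S_j|\le L\qquad\text{for }1\le i<j\le n-1\ .
\end{equation}

No arm of $R$ is ever lost. Write the weight of the $i$-th arc as $\rho_i+g_i$, where $\rho_i$ is the number of arms of $R$ gained. For the label $R\cup\{s\}$, the term $g_i\in\{0,1\}$ indicates whether $s$ is gained, and similarly for the other label. Then
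\begin{equation}\label{eq:gains}
\sum_i\rho_i=K-1\qquad\text{and}\qquad\sum_ig_i\ge L-K+2\ .
\end{equation}

\emph{Case $K<L<2K$.} By~\eqref{eq:gains}, one of $s,\ts$ is gained at least twice. It is lost in between, so it lies in a difference of two tests that has at most $L$ elements. This holds for every pair outside $R$. Hence such differences cover all but at most one arm outside $R$, and $L\ell^2\ge m-K\ge m/2$. Since $\kappa=2$, this implies~\eqref{eq:main}.

\emph{Case $L\ge2K$.} Let $\sigma_i=|S_i\cap\{s,\ts\}|$. Call the $i$-th arc a \emph{swap} if $S_{i-1}\cap\{s,\ts\}$ and $S_i\cap\{s,\ts\}$ are different singletons. We claim that
\begin{equation}\label{eq:swap}
g_i\le\sigma_i-\sigma_{i-1}+\rho_i+\mathbf 1\{\text{the $i$-th arc is a swap}\}\ .
\end{equation}
By symmetry, suppose that the label is $R\cup\{s\}$, so that $s$ is not lost. If $\ts$ is not lost either, then $g_i\le\sigma_i-\sigma_{i-1}$. If $\ts$ is lost and $g_i=1$, then the arc is a swap and $\sigma_i=\sigma_{i-1}$. If $\ts$ is lost and $g_i=0$, then $\sigma_i-\sigma_{i-1}=-1$, and $\rho_i\ge1$ because an arc that loses an arm has positive weight. This proves~\eqref{eq:swap}.

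Sum~\eqref{eq:swap} over $i$, and use~\eqref{eq:gains} and $\sigma_n-\sigma_0=2$. The number of swaps is at least $L-2K+1=\kappa-1$. So $S_1,\dots,S_{n-1}$ has a subsequence of length $\kappa$ whose intersections with $\{s,\ts\}$ alternate between the two singletons. By~\eqref{eq:near}, it is a $(\kappa,L)$-chain for $(s,\ts)$ or for $(\ts,s)$. Thus at least $\binom{m-K+1}{2}\ge m^2/8$ ordered pairs have a chain, and Lemma~\ref{lem:chains} gives~\eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:removal}}

We use the triangle removal lemma~\cite{rs}: for every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $N$, an $N$-vertex graph that cannot be made triangle-free by deleting fewer than $\varepsilon N^2$ edges has at least $\delta N^3$ triangles.

Suppose that, for some constant $c$ and arbitrarily large $m$, there is an exact design $\cF$ of size $\ell$ with $\ell^2\le cm$. The constants below depend on $c$ and $L$.

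By~\eqref{eq:gains} and $L\ge K+3$, one arm of every pair outside $R$ is gained at least three times along the walk for that pair. Together with~\eqref{eq:near}, this gives a set $\Sigma$ of at least $m-K\ge m/2$ arms $s$, each with tests $A_1(s),\dots,A_4(s)$ such that
\[
s\in A_1(s)\cap A_3(s)\ ,\qquad s\notin A_2(s)\cup A_4(s)\ ,\qquad|A_i(s)\setminus A_j(s)|\le L\ \text{ for }i<j\ .
\]

\paragraph{Many distinct pairs $(A_2,A_4)$.} Partition $\Sigma$ into classes according to $(A_2(s),A_4(s))$. A class $\Phi$ is disjoint from its common set $A_4$. So each set $A_3(s')$ with $s'\in\Phi$ contains at most $L$ arms of $\Phi$. It follows that there are at least $|\Phi|/L$ distinct sets $Z$ of this form, and that each misses at least $|\Phi|-L$ arms $s\in\Phi$. For such $s$ and $Z$, we have $s\in A_1(s)\setminus Z$, and passing through the common set $A_2$ gives $|A_1(s)\setminus Z|\le2L$. Over all classes, there are therefore at most $2L\ell^2$ such pairs $(s,Z)$. Hence
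\[
\sum_\Phi|\Phi|^2\le2L^2\ell^2+Lm=O(m)\ .
\]
By the Cauchy--Schwarz inequality, there are $\Omega(m)$ classes. Let $\Sigma'$ contain one arm from each class.

\paragraph{A graph with few triangles.} On three disjoint copies of $\cF$, take the union of the triangles $(A_1(s),A_2(s),A_4(s))$ for $s\in\Sigma'$. An edge of type $A_2A_4$ arises from only one $s$. An edge of either other type arises from at most $L$ arms, since $s$ lies in the difference of its endpoints. So destroying all triangles requires deleting $\Omega(m)=\Omega(\ell^2)$ edges. The graph has $3\ell$ vertices, and $\ell\to\infty$ by Theorem~\ref{thm:main}. By the removal lemma, it has $\Omega(\ell^3)$ triangles.

On the other hand, let $(A,A',A'')$ be any triangle. Then $(A,A'')=(A_1(s),A_4(s))$ for some $s\in\Sigma'$, and
\[
s\in A\setminus A''\subseteq(A\setminus A')\cup(A'\setminus A'')\ .
\]
Both differences on the right have at most $L$ elements. The triangle is determined by one of the edges $AA'$, $A'A''$ together with the element $s$ of its difference. So there are at most $2L\ell^2$ triangles, a contradiction for large $m$. \qed

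\section{Proof of Theorem~\ref{thm:regret}}

\paragraph{Part (i).} Let $\cH$ be the set of functions of the form
\[
f(S)=C\,w_P(S)+C\max\big(\{0\}\cup\{c_j:j\in[\ell],\ Z_j\preceq_PS\}\big)\ ,
\]
where $|P|=K$, $c_j\in\{0,\dots,L-K\}$ and $|Z_j|\le(K+1)\ell$. Each such function belongs to $\cR(P)$ by Lemma~\ref{lem:order}, and
\[
|\cH|\le m^K\big(L(m+1)^{(K+1)\ell}\big)^\ell\le(2Lm)^{3K\ell^2}\ .
\]

Let $\cF$ be any design with at most $\ell<\ell^\star$ tests. It is not exact, so Appendix~\ref{app:walk} gives an integer-valued $y$ that is consistent with two sets $O\ne O'$. Fix $P\in\{O,O'\}$. For each $A\in\cF$, let $Z_A\subseteq A$ consist of $A\cap P$ and, for every other test $A'$, of $\min\{K+1,|A\setminus A'|\}$ arms of $A\setminus A'$. Then $|Z_A|\le(K+1)\ell$ and $Z_A\cap P=A\cap P$. For each $A'\in\cF$, the numbers $|Z_A\setminus A'|$ and $|A\setminus A'|$ are either equal or both larger than $K$. Hence $Z_A\preceq_PA'$ if and only if $A\preceq_PA'$.

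Replacing the condition $A\preceq_PS$ in~\eqref{eq:ext} by $Z_A\preceq_PS$, and multiplying by $C$, therefore gives a member of $\cH\cap\cR(P)$ that equals $Cy$ on $\cF$. So two members of $\cH$ with different optimal sets have the same scores. Every decoder errs on at least one of them.

For $f\in\cH$, consider the instance $r(S;\btheta):=f(S)$, with any $\bmu$. It satisfies both assumptions. Its scores do not depend on $\btheta(t)$, so $S(t)$ is determined by $f$ and by the design and decoder drawn in round $t$. The distribution of this draw does not depend on $f$. Consequently, in each round, the error probabilities of the instances $f\in\cH$ sum to at least $1$. Each error costs at least $C$, so their regrets sum to at least $CT$. This proves~\eqref{eq:regret}. Since $\cH$ is finite, one instance works for infinitely many $T$.

\paragraph{Part (ii).} Choose $C'$ with $M/(L+1)<C'<C$. Then $\lfloor M/C'\rfloor=L$, so by Lemma~\ref{lem:walk}, an exact design of size $\ell^\star$ is also exact for the margin $C'$. Let
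\[
\varepsilon=\frac{C-C'}{4Bm}\qquad\text{and}\qquad n_t=1+\lceil\varepsilon^{-2}\ln t\rceil\ .
\]
Call round $t$ \emph{forced} if some arm has been played in fewer than $n_t$ earlier forced rounds. In a forced round, the decoder ignores the scores and outputs the first such arm. This schedule is deterministic, and it has at most $mn_T$ forced rounds up to time $T$. In all other rounds, run Algorithm~\ref{alg:oracle} with the margin $C'$. This defines a one-stage oracle with budget $\ell^\star$.

Consider an unforced round $t$, and let $\bar\mu_i$ be the current sample mean of arm $i$. The arm has been pulled at least $n_t$ times. By Hoeffding's inequality and a union bound over the number of pulls,
\[
\mathbb P(|\bar\mu_i-\mu_i|>\varepsilon)\le\sum_{n\ge n_t}2e^{-2n\varepsilon^2}=O_\varepsilon(t^{-2})\ .
\]
Given $j$ successes in $n$ pulls, $\theta_i(t)$ is distributed as the $(j+1)$-th smallest of $n+1$ independent uniform variables. Since $j/(n+1)\le\bar\mu_i\le(j+1)/(n+1)$, Hoeffding's inequality also gives
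\[
\mathbb P(|\theta_i(t)-\bar\mu_i|>\varepsilon)\le2e^{-2n_t\varepsilon^2}\le2t^{-2}\ .
\]
Thus $\|\btheta(t)-\bmu\|_\infty\le2\varepsilon$, except with probability $O_\varepsilon(mt^{-2})$. On this event, Assumption~\ref{as:reg} shows that $r(\cdot\,;\btheta(t))$ is uniformly within $(C-C')/2$ of $r(\cdot\,;\bmu)$. It is therefore $C'$-separable with the same optimal set, and Algorithm~\ref{alg:oracle} returns that set. Summing over the rounds gives
\[
\mathfrak R(T)\le Mmn_T+O_\varepsilon(Mm)=O(\log T)\ . \qquad\qed
\]

\end{document}
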